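# Exact rate and oracle inequalities for random thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random threshold of Lavielle and Ludeña estimates the number of non null means among $n$ observations. Its known error bound is of order $\sqrt n$ and requires the significant observations to be separated from the noise. We show that the exact order is $\sqrt n/\log n$ and find the limit law. We also prove a finite sample oracle inequality with no assumption on the significant observations, whose leading constant 2 cannot be lowered. A second selection step brings the constant to one and removes the term $\sqrt n/\log n$. For Gaussian noise we locate the signal strength at which the root-$n$ rate is lost.

**Mathematics Subject Classification.** 62G30, 62G20, 62F12.

**Keywords and phrases.** Random thresholding, oracle inequality, Hamming loss, order statistics.

## 1. Introduction

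Suppose that we observe
$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the errors are i.i.d. with a known distribution. We wish to recover the set $I=\{i:\mu_i\ne0\}$ and its size $k^\star$ by keeping the observations of largest modulus.

Lavielle and Ludeña [6] choose the number $\hat k$ of retained observations by comparing partial sums of the remaining ones, over a window of length $K$, with a random centering. They assume that $k^\star=[t^\star n]$, that the errors satisfy a von Mises condition, and that $|\mu_i|\ge\alpha_n$ on $I$, where $\alpha_n/2$ exceeds the largest error with probability tending to one. Their Theorem 2.2 states that $\hat k-k^\star=O_P(\sqrt n)$, together with a deviation bound of order $\alpha_n\sqrt{n\log n}$.

Keller and Lavielle [5] obtain the same rate for a varying window. They point out that the theory does not cover overlapping signal and noise, although in their simulations the classification error stays close to that of the best threshold. We know of no sharper result for either procedure.

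Let $H^\star$ be the number of misclassified indices for the best threshold, chosen with knowledge of $I$. For any continuous error distribution and arbitrary significant observations, Theorem 2.1 bounds the number of errors of $\hat k$, and hence $|\hat k-k^\star|$, by
$$(2+o(1))H^\star+O_P(\sqrt n/\log n),$$
where $o(1)$ refers to $H^\star/n\to0$. Neither term can be improved. The assumptions of [6] make $H^\star=0$ with probability tending to one, and Theorem 2.2 gives the limit law of $\hat k$ under a much weaker condition. A fixed window shorter than $k^\star$ needs a simple safeguard, without which we show that consistency can fail even under the assumptions of [6].

We then use $\hat k$ to calibrate an estimate of the classification error. Minimizing such an estimate is an idea found in Genovese and Wasserman [4], and it yields the support line procedure of Soloff, Xiang and Fithian [10]. Its regret in a two-groups model is studied in [10, 11]. Neuvial and Roquain [8] give oracle inequalities for false discovery rate thresholding under location and scale alternatives. Butucea *et al.* [2] construct minimax thresholds that depend on the sparsity and the signal strength, and Abraham, Castillo and Roquain [1] reach the sharp constant adaptively when the risk is comparable to the sparsity. Our Theorem 5.1 needs no model for the alternatives, and gives leading constant one in the whole range $1\ll H^\star\ll n$.

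Estimating $k^\star$ without selecting a subset, as in [3, 7], is a different problem. Our sharpness statements concern the random threshold and are not minimax lower bounds for that problem.

Section 2 contains the procedure and the main theorems, which are proved in Sections 3 and 4. Section 5 treats the second step and short windows, and Section 6 gives Gaussian examples. Two auxiliary lemmas are proved in the Appendix.

## 2. The procedure and its accuracy

### 2.1. Selecting the coefficients

Put $N=n-k^\star$. We use only the following feature of (1).

**A.** The variables $|y_i|$, $i\notin I$, are i.i.d. with a known continuous distribution function $F$.

The other observations are arbitrary. They may depend on each other and on the null ones.

For integers $j\ge0$ and $q\ge1$, let $t_j(q)=\sum_{l=1}^q\min(1,j/l)$. For $j\le q$ this is the expected sum of the $j$ largest among $q$ independent Exp(1) variables. Given an integer $K$ and window lengths $K_k$, the procedure is:

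i) Sort $|y_{(1)}|\ge\dots\ge|y_{(n)}|$ and set $X_{(i)}=-\log(1-F(|y_{(i)}|))$.

ii) For $0\le k\le n-K$ and $1\le j\le K_k$, compute
$$T_{k,j}=\sum_{i=k+1}^{k+j}X_{(i)},\qquad B_{k,j}=\frac{t_j(n-k)}{t_{K_k}(n-k)},\qquad Q_{k,j}=B_{k,j}T_{k,K_k},$$
and $\Gamma_k=\max_j|T_{k,j}-Q_{k,j}|$. Set $\Gamma_k=\infty$ if $X_{(k+1)}=\infty$.

iii) Choose $\hat k$ by one of the following rules, where $\delta>0$ is fixed.

**W1** (fixed window [6]). $K_k=K$ with $k^\star+\delta n\le K\le N$, and $\hat k$ minimizes $\Gamma_k$.

**W2** (varying window [5]). $K_k=n-k$ with $\delta n\le K\le N$, and $\hat k$ minimizes $\Gamma_k/\sqrt{n-k}$.

**W3** (fixed window with safeguard). $K_k=K$ with $\delta n\le K\le N$, and $\hat k$ minimizes $\Gamma_k$ subject to $T_{k,K}\le2n$. If no index qualifies, $\hat k=0$.

In [5, 6] the index $k=0$ is omitted. This changes nothing below when $k^\star\ge1$.

Let $E_1\ge\dots\ge E_N$ be the transformed null observations, which form an ordered Exp(1) sample. Put $E_i=0$ for $i>N$, and
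$$S_j=\sum_{i\le j}E_i,\qquad U_j=S_j-t_j(N).$$
For bounded $f$ on $[0,1]$, let $\mathcal Tf(s)=sf(1)+s\int_s^1f(v)v^{-2}dv$, with $\mathcal Tf(0)=f(0)$. The next lemma follows from classical tools.

**Lemma 2.1.** *There is a random walk $(W_i)$ with centered Exp(1) increments such that $U_j=\sqrt N\,G_n(j/N)$ for $j\le N$, where $G_n=\mathcal T(W_{[N\cdot]}/\sqrt N)$. For $0<u\le1/2$ and $x>0$,*
$$\mathbb P(|W_i|>ui+x/u\text{ for some }i)\le2e^{-x}.\tag{2}$$
*For $x\le n$, with probability at least $1-2e^{-x}$, we have $\max_j|U_j|\le\max_{i\le n+1}|W_i|\le3\sqrt{nx}$.*

### 2.2. Main results

Let $V(k)$ be the number of null observations of rank at most $k$, and $M(k)$ the number of significant observations of rank greater than $k$. Set
$$H(k)=V(k)+M(k),\qquad H^\star=\min_{0\le k\le n}H(k).$$
Since $V(k)-M(k)=k-k^\star$, we have $|k-k^\star|\le H(k)$. Write $\ell(u)=e+\log(n/(u\vee1))$.

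**Theorem 2.1.** *Assume **A** and one of **W1**–**W3**. For $1\le x\le n$, put*
$$\rho=\frac{\sqrt{nx}}{\log(en/x)}+H^\star\,\frac{\log\ell(H^\star)}{\ell(H^\star)}.$$
*There is a constant $C$, depending only on $\delta$, such that with probability at least $1-2e^{-x}$,*
$$-2H^\star-C\rho\le\hat k-k^\star\le C\rho\qquad\text{and}\qquad H(\hat k)\le2H^\star+C\rho .$$

**Remark 2.1.** In model (1) with $|\mu_i|\ge\alpha_n$ on $I$, thresholding at $\alpha_n/2$ shows that $H^\star$ is bounded by a binomial variable with parameters $n$ and $\bar p_n=\mathbb P(|\varepsilon_1|\ge\alpha_n/2)$. Thus $\alpha_n\to\infty$ suffices for $H(\hat k)=o_P(n)$, and $n\bar p_n=O(\sqrt n/\log n)$ suffices for the rate $\sqrt n/\log n$. The separation used in [6] is $n\bar p_n\to0$. In that case, taking $x=(a+1)\log n$ gives, for every $a>0$ and large $n$,
$$\mathbb P\big(|\hat k-k^\star|>C_a\sqrt{n/\log n}\big)\le n^{-a}.$$
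This improves the deviation bound of [6] by a factor $\alpha_n\log n$.

For the limit law we assume:

**L1.** $k^\star/n\to t^\star\in[0,1)$ and $K/n\to c<1-t^\star$.

**L2.** $H^\star=o_P(\sqrt n/\log n)$.

Let $\kappa=c/(1-t^\star)$ for a fixed window and $\kappa=1$ for the varying window. Let $\mathbb W$ be a standard Brownian motion and $G=\mathcal T\mathbb W$. On $[0,\kappa]$ define
$$b(s)=\frac{s(1-\log s)}{\kappa(1-\log\kappa)},\qquad\Delta=G-G(\kappa)b,\qquad\Lambda(f,z)=\max_{[0,\kappa]}|f-z(1-b)|.$$

**Lemma 2.2.** *The convex function $\Lambda(\Delta,\cdot)$ has a unique minimizer $Z$. The law of $Z$ is symmetric, has unbounded support and has no atom at zero.*

**Theorem 2.2.** *Assume **A**, **L1**, **L2** and one of **W1**–**W3**. Put $\zeta_n=(\hat k-k^\star)\log n/\sqrt N$.*

*i) The sequence $(\zeta_n)$ is tight and $(\zeta_n)_+\Rightarrow2Z_+$. Consequently, for any positive sequence $(u_n)$,*
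$$\mathbb P(|\hat k-k^\star|>nu_n)\to0\quad\Longleftrightarrow\quad u_n\sqrt n\log n\to\infty .$$

*ii) Suppose also that $t^\star>0$ and that, for some $\beta\in(0,\infty]$ and every $a>0$, $X_{(k^\star-[a\sqrt n/\log n])}/\log n\to\beta$ in probability. Then*
$$\zeta_n\Rightarrow2Z_+-Z_-/\beta .$$

Thus overestimation has the same limit law however large the significant coefficients are.

## 3. Proof of Theorem 2.1

Moving the window by $m$ ranks from $k^\star$ adds or removes $m$ extreme values. This shifts most partial sums by $m$ times a logarithm, whereas their fluctuations are of order $\sqrt n$. The overlap of the two groups enters through a single monotone sequence.

Let $h=V(k^\star)=M(k^\star)$. Since $V$ is nondecreasing and $M$ is nonincreasing,
$$V(k)\wedge M(k)\le h\le H^\star\le2h\qquad\text{for all }k.\tag{3}$$
Take any $\xi\ge\max(1,\max_j|U_j|)$ and put
$$\sigma=h+\xi,\qquad L=\log(n/\sigma),\qquad\rho_0=(\xi+h\log L)/L .$$
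Until the last paragraph of this section the argument is deterministic, and we assume $L\ge L_0$ for a sufficiently large $L_0=L_0(\delta)$. In particular $n\ge e^{L_0}$. Constants depend only on $\delta$.

The definition of $t_j$ gives $|t_j(q)-t_j(q')|\le|q-q'|$ and, for $1\le p\le j\le q$,
$$j\log(q/j)\le t_j(q)\le j\log(q/j)+j,\qquad t_j(q)-t_{j-p}(q)\ge p^2/(2q).\tag{4}$$

Set $X_{(i)}=0$ for $i>n$, and
$$Y_i=X_{(k^\star+i)},\qquad R_j=\sum_{i=1}^j(E_i-Y_i),\qquad R=R_N .$$
For an index $k$ with $\Gamma_k<\infty$, write $m=|k-k^\star|$ and
$$A_k=\sum_{i=k^\star+1}^kX_{(i)}\quad(k\ge k^\star),\qquad A_k=-\sum_{i=k+1}^{k^\star}X_{(i)}\quad(k<k^\star).$$
Using the same formulas for all nonnegative indices, put $e_{k,j}=A_{k+j}-A_{k^\star+j}$. Since $T_{k,j}=A_{k+j}-A_k$ and $A_{k^\star+j}=S_j-R_j$, we have the identity
$$T_{k,j}-Q_{k,j}=D_j-B_{k,j}D_{K_k},\qquad D_j=U_j-R_j-A_k+e_{k,j}+f_{k,j},\tag{5}$$
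where $f_{k,j}=t_j(N)-t_j(n-k)$ satisfies $|f_{k,j}|\le m$.

**Lemma 3.1.**

*a) $S_i\le iL+2\sigma$ for $0\le i\le N$, and $S_N\le2n$.*

*b) $E_i\le\log(n/i)+2$ for $\sigma\le i\le n$, and $E_i\ge\log(n/i)-C$ for $\sigma\le i\le N/2$.*

*c) $E_{i+h}\le Y_i\le E_i$ for $i\ge1$. The sequence $(R_j)$ is nondecreasing, $0\le R_j\le R\le S_h$, and $R-R_j\le hE_{j+1}$.*

*d) $e_{k,j}$ lies between $0$ and $A_k$, and $|e_{k,j}|\le m(\log(n/j)+3)$ for $2(m\vee\sigma)\le j\le n$.*

*e) $|A_k|\ge m(L-C)$ for $k<k^\star$.*

*Proof.* By (4), $t_i(N)\le iL+i\log(e\sigma/i)\le iL+\sigma$, and $t_N(N)=N$. This gives a). For b), apply (4) to $(S_{2i}-S_i)/i\le E_i\le S_i/i$.

The rank of $E_i$ is at most $k^\star+i$, and that of $E_{i+h}$ is at least $k^\star+i$. This is the interlacing in c), and summation gives $R-R_j\le E_{j+1}+\dots+E_{j+h}$.

The sum $e_{k,j}$ is obtained from $A_k$ by increasing each of its $m$ ranks by $j$. If $j\ge2m$, each resulting term is at most $Y_{j-m+1}\le E_{j-m+1}$, so d) follows from b). Finally, each term of $|A_k|$ in e) is at least $Y_1\ge E_{h+1}\ge E_{\lceil\sigma\rceil}\ge L-C$. □

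By (5) and the lemma, $\Gamma_{k^\star}\le R+2\xi\le C\sigma L\le N$. Call $k$ *competitive* if $\Gamma_k\le(1+m/N)\Gamma_{k^\star}$. Such an index satisfies
$$\Gamma_k\le R+2\xi+m\qquad\text{and}\qquad\Gamma_k\le CnLe^{-L}.\tag{6}$$

**Proposition 3.1.** *Let $\delta n\le K\le N$, with a fixed or varying window. There is $\theta=\theta(\delta)\in(0,\delta)$ with the following properties.*

*i) Every competitive $k\ge k^\star-\theta n$ satisfies*
$$-2R/L-C\rho_0\le k-k^\star\le C\rho_0,\qquad|A_k|\le C(R+\xi+m).\tag{7}$$

*ii) Under any of **W1**–**W3**, $\hat k$ is competitive and $\hat k\ge k^\star-\theta n$.*

*Proof.* **1) A competitive index with $m\le\theta n$ has $m\le C\sigma$.** Choose $\theta_0$ so small that $j_0=\lceil\theta_0n\rceil$ satisfies $t_{j_0}(n)\le\delta n/2$. Then $j_0\le K$ and $B_{k,j_0}\le1/2$. For $m\le\theta_0n/2$, identity (5) at $j_0$ and Lemma 3.1 give
$$\Gamma_k\ge|A_k|/2-R-2\xi-Cm .$$
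By (6),
$$|A_k|\le4R+8\xi+C_1m.\tag{8}$$
Fix $\theta<\min(\theta_0/2,\delta,1/e)$ such that $\log(\delta/u)-C_1\ge\frac12\log(1/u)$ for $u\le\theta$.

If $k<k^\star$, then (8) and Lemma 3.1e) give $m\le C\sigma$. If $k>k^\star$, then $A_k=S_m-R_m\ge m\log(N/m)-\xi-R$, so (8) gives $m\log(n/m)\le C_2\sigma L$. The function $u\log(n/u)$ increases on $(0,n/e]$ and exceeds $C_2\sigma L$ at $u=2C_2\sigma$. Hence $m\le2C_2\sigma$.

**2) Such an index satisfies (7).** We now have $|A_k|\ge m(L-C)$ on both sides of $k^\star$, because for $k>k^\star$ each term is at least $E_{m+h}\ge L-C$.

Let $j_1=\lceil n/L^2\rceil$ and $\tau=\xi+(h+m)\log L$. Then $2(m\vee\sigma)\le j_1\le K$, and $B_{k,j_1}\le1/L$ by (4). Lemma 3.1 gives $|D_j+A_k+R|\le C\tau$ for $j_1\le j\le K_k$. Therefore
$$\Gamma_k\ge(1-1/L)|A_k+R|-C\tau .$$
Using (6) and $R/L\le C\sigma\le C\tau$, we obtain $|A_k+R|\le R+C\tau$, that is,
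$$-2R-C\tau\le A_k\le C\tau .$$
If $k>k^\star$, this gives $m(L-C\log L)\le C(\xi+h\log L)$, so $m\le C\rho_0$. If $k<k^\star$, it gives $mL\le2R+C\tau$. As $R\le hL+2\sigma$, we first deduce $m\le C(h+\xi/L)$. Then $\tau\le CL\rho_0$, and so $m\le2R/L+C\rho_0$. The second part of (7) is (8).

**3) No $k>k^\star+\theta n$ is competitive.** Every entry of the window is at most $E_m\le\log(1/\theta)+2$. Also $T_{k,K_k}$ is at least the sum of the $K$ smallest values, so by (4),
$$T_{k,K_k}\ge t_N(N)-t_{N-K}(N)-2\xi-R\ge\delta^2n/4 .$$
Since $t_{K_k}(n-k)\le n$, it follows that
$$Q_{k,j}-T_{k,j}\ge j\Big(\frac{\delta^2}4\log\frac{\delta n}j-\log\frac1\theta-2\Big).$$
For $j=\lceil\theta'n\rceil$ with $\theta'=\theta'(\delta)$ small, this is at least $\theta'n$, contradicting (6). Part i) is proved.

**4) Proof of ii).** The index $k^\star$ is admissible under all three rules, since $T_{k^\star,K}\le S_N\le2n$. Hence $\hat k$ is competitive; under **W2** we use $\sqrt{(n-k)/N}\le1+m/N$.

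Let $k<k^\star-\theta n$. At least $\theta n$ entries of the window are no smaller than $Y_1\ge L-C$. Thus $T_{k,K_k}\ge\theta n(L-C)>2n$, which excludes $k$ under **W3**.

Under **W1** or **W2**, the last $p=\lceil\delta n\rceil$ entries of the window have rank greater than $k^\star$, so their sum is at most $S_N\le2n$. As $T_{k,K_k}=Q_{k,K_k}$, (4) gives
$$\Gamma_k\ge Q_{k,K_k}-Q_{k,K_k-p}-2n\ge\theta(L-C)\delta^2n/2-2n\ge n .$$
By (6), $k$ is not competitive. □

*End of the proof of Theorem 2.1.* Let $k^\circ$ minimize $H$, and write $V^\circ=V(k^\circ)$, $M^\circ=M(k^\circ)$. The definition of $R$ gives
$$R=S_h-\Sigma,\tag{9}$$
where $\Sigma$ is the sum of the $h$ significant values ranked after $k^\star$. If $M^\circ<h$, then $h-M^\circ$ of these have rank at most $k^\circ$, and each of them is at least $E_{V^\circ+1}\ge E_{2h+1}\ge L-C$. Whether or not $M^\circ<h$, Lemma 3.1a) therefore yields $R\le M^\circ L+C\sigma$. By Proposition 3.1,
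$$-2M^\circ-C\rho_0\le\hat k-k^\star\le C\rho_0 .$$
There are three cases for the loss.

- If $\hat k\ge k^\star$, then $H(\hat k)\le2h+C\rho_0$.
- If $k^\circ\le\hat k<k^\star$, then $H(\hat k)\le2M(\hat k)\le2M^\circ$.
- If $\hat k<k^\circ\wedge k^\star$, then $H(\hat k)=2V(\hat k)+k^\star-\hat k\le2V^\circ+2M^\circ+C\rho_0$.

In each case $H(\hat k)\le2H^\star+C\rho_0$.

By Lemma 2.1 we may take $\xi=3\sqrt{nx}$ with probability at least $1-2e^{-x}$. If $L<L_0$, then $H^\star$ or $x$ is at least a constant multiple of $n$. So is $\rho$, and the theorem is trivial. If $L\ge L_0$, it remains to check that $\rho_0\le C\rho$. When $h\log L\le\xi$, we have $\rho_0\le2\xi/L$ and $\log(en/x)\le CL$. Otherwise $\rho_0\le2h\log L/L$ and $h\le\sigma\le h(1+\log L)$, so $L\le\ell(h)\le CL$. We conclude by (3), since $u\log\ell(u)/\ell(u)$ increases on $[1,n]$. □

## 4. Proof of Theorem 2.2

The map $\mathcal T$ is a contraction for the supremum norm, so Donsker's theorem gives $G_n\Rightarrow G$. Put $\Delta_n=G_n-G_n(\kappa)b$ and $\xi=\max(\sqrt n,\max_j|U_j|)$. By **L2**, (4) and the continuity of $G$ at zero,
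$$L=\tfrac12\log n+O_P(1),\qquad\rho_0=O_P(\sqrt n/\log n),\qquad R\le t_h(N)+U_h=o_P(\sqrt n).$$
Let $z_k=A_k/\sqrt N$ and
$$\mathcal K_a=\{k:|k-k^\star|\le a\sqrt n/\log n,\ |z_k|\le a\}.$$
By Proposition 3.1, $\lim_{a\to\infty}\liminf_n\mathbb P(\hat k\in\mathcal K_a)=1$. Hence $\zeta_n$ and $z_{\hat k}$ are tight.

**1) Expansion of the criterion.** We claim that, for each $a$,
$$\max_{k\in\mathcal K_a}\big|\Gamma_k/\sqrt N-\Lambda(\Delta_n,z_k)\big|=o_P(1).\tag{10}$$
Let $s_j=(j/N)\wedge\kappa$. Since $t_j(q)=j(1+\log(q/j))+O(1)$ for $j\le q$, we have $B_{k,j}=b(s_j)+o(1)$ uniformly. For $j\ge J=\lceil n/\log n\rceil$, Lemma 3.1d) gives $|e_{k,j}|\le m(\log\log n+3)=o(\sqrt n)$. By (5), uniformly in $k\in\mathcal K_a$ and $j\le K_k$,
$$\frac{T_{k,j}-Q_{k,j}}{\sqrt N}=\Delta_n(s_j)-z_k(1-b(s_j))+\frac{e_{k,j}}{\sqrt N}+o_P(1).$$
Both $\Delta_n$ and $b$ are uniformly $o_P(1)$ on $[0,s_J]$. So the maximal modulus over $j\ge J$ is $\Lambda(\Delta_n,z_k)+o_P(1)$. For $j<J$ the modulus is at most $|z_k|+o_P(1)$, because $e_{k,j}$ lies between $0$ and $A_k$. Evaluation at $s=0$ shows that $|z_k|\le\Lambda(\Delta_n,z_k)$, and (10) follows.

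**2) Change of scale.** Let $m=[a\sqrt N/\log n]$ with $a>0$. Then $A_{k^\star+m}=t_m(N)+U_m-R_m$, so
$$z_{k^\star+m}\to a/2\quad\text{in probability}.\tag{11}$$
For $0<m'<m$ we have $(m-m')X_{(k^\star-m')}\le|A_{k^\star-m}|\le mX_{(k^\star-m)}$. Under the hypothesis of ii), taking $m'/m$ small gives
$$z_{k^\star-m}\to-\beta a\quad\text{in probability}.\tag{12}$$
As $z_k$ is monotone in $k$, the finite limits are locally uniform in $a\ge0$. Thus $(\zeta_n)_+=2(z_{\hat k})_++o_P(1)$. Under ii), also $(\zeta_n)_-=(z_{\hat k})_-/\beta+o_P(1)$. For $\beta=\infty$ this last relation follows from (12) and the tightness of $z_{\hat k}$.

**3) The minimizer.** Consider a subsequence along which $(\Delta_n,z_{\hat k})\Rightarrow(\Delta,\hat z)$. For $z\ge0$, (11) provides deterministic indices $k_n$ with $z_{k_n}\to z$ in probability. They are admissible with probability tending to one, since $c<1-t^\star$ and $T_{k_n,K}\le S_N+|A_{k_n}|$. The normalization in **W2** is $\sqrt N(1+o(1))$ on $\mathcal K_a$. Hence (10) and the definition of $\hat k$ give, almost surely,
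$$\Lambda(\Delta,\hat z)\le\Lambda(\Delta,z)$$
for all rational $z\ge0$, and then for all $z\ge0$.

If $Z\ge0$, uniqueness gives $\hat z=Z$. If $Z<0$, then $\Lambda(\Delta,\cdot)$ is strictly increasing on $[0,\infty)$, so $\hat z\le0$. In both cases $\hat z_+=Z_+$. This proves the convergence in i), and ii) for $\beta=\infty$. For finite $\beta$, (12) extends the comparison to all real $z$, so $\hat z=Z$. The equivalence in i) follows from tightness and the unbounded support of $Z_+$. □

## 5. Extensions

### 5.1. A second selection step

Put $p_0=0$ and $p_k=\exp(-X_{(k)})$. We have $H(k)=k^\star-k+2V(k)$, and $(n-\hat k)p_k$ estimates $V(k)$. Define
$$\tilde k\in\operatorname*{Arg\,min}_{0\le k\le n}\{2(n-\hat k)p_k-k\}.$$
This is the support line rule of [10], with the number of null observations estimated by the random threshold.

**Theorem 5.1.** *Assume **A** and one of **W1**–**W3**. There is $C=C(\delta)$ such that, for all $0<\lambda\le1$ and $x\ge1$, with probability at least $1-6e^{-x}$,*
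$$|\tilde k-k^\star|\le H(\tilde k)\le(1+\lambda)H^\star+C\Big(\frac x\lambda+\frac{(H^\star)^2}n\Big).$$
*If the observations are independent and $\Psi$ is the infimum of the expected number of errors over deterministic thresholds on $|y_i|$, then*
$$\mathbb EH(\tilde k)\le\Psi+C\big(\sqrt{1+\Psi}+\Psi^2/n\big).\tag{13}$$

*Proof.* We may suppose that $x/n$ and $H^\star/n$ are below a small constant, since otherwise the first bound exceeds $n$.

Let $\pi_0=0$ and $\pi_i=e^{-E_i}$ for $1\le i\le N+1$. By the usual representation of uniform order statistics, $(\pi_i)$ has the law of $\big((i+W_i)/(N+1+W_{N+1})\big)$. Take $u=\lambda/8$. By Lemma 2.1, with probability at least $1-4e^{-x}$ there is a number $N'$ such that
$$|N'-N|\le C\sqrt{nx},\qquad|N'\pi_i-i|\le ui+x/u\quad(0\le i\le N+1).$$
Intersect this event with that of Theorem 2.1. Then $n-\hat k=(1+\omega)N'$, with
$$|\omega|\le C\big(H^\star/n+\sqrt{x/n}\big)\le1/16 .$$
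Since $\pi_{V(k)}\le p_k\le\pi_{V(k)+1}$, we have $|N'p_k-V(k)|\le uV(k)+2x/u$. With $\gamma=u+2|\omega|\le1/4$, it follows that
$$\big|k^\star+2(n-\hat k)p_k-k-H(k)\big|\le2\gamma H(k)+8x/u\qquad\text{for all }k .$$
Comparing $\tilde k$ with a minimizer of $H$ gives $(1-2\gamma)H(\tilde k)\le(1+2\gamma)H^\star+16x/u$. Hence
$$H(\tilde k)\le(1+\lambda+16|\omega|)H^\star+32x/u .$$
The first claim follows from $2H^\star\sqrt{x/n}\le(H^\star)^2/n+x$.

Integrating in $x$ gives $\mathbb EH(\tilde k)\le(1+\lambda)\mathbb EH^\star+C/\lambda+C\,\mathbb E(H^\star)^2/n$. The loss of a deterministic threshold dominates $H^\star$ and is a sum of independent Bernoulli variables. So $\mathbb EH^\star\le\Psi$ and $\mathbb E(H^\star)^2\le\Psi^2+\Psi$. Taking $\lambda=(1+\Psi)^{-1/2}$ proves (13). □

**Remark 5.1.** Under the assumptions of [6], with **W2** or **W3**, we obtain $\mathbb EH(\tilde k)=O(1)$. A Bonferroni threshold also achieves this in that separated case. The gain in (13) is that the same rule has risk at most $(1+o(1))\Psi$ whenever $1\ll\Psi\ll n$.

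For example, consider Gaussian errors and at most $s=o(n)$ nonzero means, all of modulus at least $a$. By [2, Ths. 2.4 and 2.5], a deterministic threshold depending on $(s,a)$ has maximal risk at most $n/(n-s)$ times the minimax Hamming risk over coordinatewise selectors. Whenever this minimax risk tends to infinity, $\tilde k$ therefore matches it up to a factor $1+o(1)$, without knowing $s$ or $a$.

### 5.2. Short fixed windows

Theorem 2.2 of [6] is stated for all $0<c<1-t^\star$. Rule **W1** covers $c>t^\star$, and **W3** covers the whole range. For $c\le t^\star$ some safeguard is necessary, because a window containing only significant values can imitate an exponential sample.

**Proposition 5.1.** *Let $0<c\le t^\star$ and $c<1-t^\star$. There is a model satisfying the assumptions of [6, Th. 2.2], with $K/n\to c$, in which the unrestricted fixed window estimator satisfies $\mathbb P(\hat k<k^\star-\theta n)\to1$ for some $\theta>0$.*

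*Proof.* Take symmetric errors with $\mathbb P(|\varepsilon_1|>y)=(1+y)^{-3}$. They satisfy the von Mises condition of Fréchet type. Let $k^\star=[t^\star n]$, $K=[cn]-1$, and $\mu_i=e^{w_i/3}-1$ for $i\le k^\star$, where
$$w_{i+1}=n^2\sum_{l=i}^{n-1}\frac1l\quad(1\le i<k^\star),\qquad w_1=2w_2 .$$
All the $w_i$ and all their gaps are at least $n$. With probability tending to one, $\max_i|\varepsilon_i|\le n$. Thus the separation assumption holds, and on this event $H^\star=0$ and $X_{(i)}=w_i+O(ne^{-n/3})$ for $i\le k^\star$. Since $w_2+\dots+w_{j+1}=n^2t_j(n-1)$ for $j\le K$, we get $\Gamma_{\hat k}\le\Gamma_1=o_P(1)$.

Proposition 3.1i) and (10) do not use the lower bound $K\ge k^\star+\delta n$. On the event $\{\hat k\ge k^\star-\theta n\}$ they give
$$\Gamma_{\hat k}/\sqrt N\ge\min_z\Lambda(\Delta_n,z)-o_P(1).$$
The right side converges in law to $\Lambda(\Delta,Z)\ge|Z|$, which is positive almost surely. So the probability of this event tends to zero. □

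## 6. Gaussian examples

In this section the errors in (1) are $\mathcal N(0,1)$, and one of **W1**–**W3** is in force. We take $\xi=3\sqrt{n\log n}$. Inequalities between random quantities hold with probability tending to one.

### 6.1. The critical signal strength

Let $\mu_i=\sqrt{2r\log n}$ on $I$. The separation assumption of [6] requires $r\ge4$. Remark 2.2 there suggests that the root-$n$ rate cannot hold below $r=(1+1/\sqrt2)^2\approx2.91$. The boundary is in fact $r=2$.

**Theorem 6.1.** *Assume **L1** with $t^\star>0$. If $r>2$, then Theorem 2.2ii) holds with $\beta=(\sqrt r-1/\sqrt2)^2$. If $0<r<2$, then $|\hat k-k^\star|=n^{1-r/4+o_P(1)}$.*

*Proof.* Let $\mathcal M(u)$ be the number of transformed significant values not exceeding $u$. For $0<v<r$, the variable $\mathcal M(v\log n)$ is binomial with mean $n^{\chi(v)+o(1)}$, where $\chi(v)=1-(\sqrt r-\sqrt v)^2$. The number of null values above $v\log n$ is binomial with mean $Nn^{-v}$. The two exponents agree at $v_0=r/4$.

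If $r>2$, the threshold $v_0\log n$ gives **L2**. Moreover $\chi(\beta)=1/2$ and $\beta>1/2$. For $v$ near $\beta$, the number of values above $v\log n$ is thus $k^\star-\mathcal M(v\log n)+o_P(\sqrt n/\log n)$. As $\chi$ is strictly increasing, the hypothesis of Theorem 2.2ii) follows.

Let now $r<2$. By (3), both $h$ and $H^\star$ equal $n^{\chi(v_0)+o_P(1)}$, and $L=(v_0+o_P(1))\log n$. Theorem 2.1 gives the upper bound. For the lower bound we use, for $j<N$,
$$\int_0^{Y_{j+1}}\mathcal M(u)\,du\le R-R_j\le\int_0^{E_{j+1}}\mathcal M(u)\,du.\tag{14}$$
To see this, let $\mathcal M_0(u)$ count the null values not exceeding $u$. Then $R-R_j$ is the integral of
$$\min(\mathcal M_0+\mathcal M,N-j)-\min(\mathcal M_0,N-j).$$
This function lies between $0$ and $\mathcal M$, equals $\mathcal M$ below $Y_{j+1}$, and vanishes above $E_{j+1}$.

Fix $0<v_2<v_1<v_0$ and $a$ such that
$$\max\{1/2,\ \chi(v_2),\ \chi(v_0)-v_2\}<a<\chi(v_1).$$
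This is possible with $a$ arbitrarily close to $\chi(v_0)$. Put $q=[n^a]$ and $J_i=[n^{1-v_i}]$. By Lemma 3.1b) and c), both $Y_{J_i+1}$ and $E_{J_i+1}$ equal $v_i\log n+O(1)$. So (14) gives $R-R_{J_i}=n^{\chi(v_i)+o_P(1)}$, and uniformly in $k$,
$$\xi+(R-R_{J_2})+RB_{k,J_2}=o_P(q),\qquad q\log n=o_P(R-R_{J_1}).\tag{15}$$
Also $X_{(1)}\le C\log n$, so $|A_k|\le Cm\log n$. Evaluating (5) at $J_2$ shows that $\Gamma_k\ge R-o_P(q)$, uniformly for $|k-k^\star|\le q/\log^2n$.

Next take $k=k^\star-q$, which is admissible, and put $d_j=R_j+A_k-e_{k,j}$. Then $R_j-Cq\log n\le d_j\le R_j$. For some $c'>0$ and all $j\le K_k$,
$$d_j\le R-c'q\log n .$$
For $j\le J_1$ this follows from (15). For $j>J_1$ it follows from Lemma 3.1d) and e), since $v_1<v_0$.

If $j\ge J_2$, both $d_j$ and $B_{k,j}d_{K_k}$ lie in $[0,R-c'q\log n]$. If $j<J_2$, then $d_j\ge-Cq\log n$ and $0\le B_{k,j}d_{K_k}=o_P(q)$. By (5),
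$$\Gamma_{k^\star-q}\le R-c'q\log n+Cq .$$
The normalization in **W2** changes this comparison by $O(Rq/n)=O(q)$ only. Hence $|\hat k-k^\star|>q/\log^2n$. Letting $a$ increase to $\chi(v_0)=1-r/4$ completes the proof. □

### 6.2. Sharpness of the constant 2

Let $k^\star=[n^{3/4}]$ and $\mu_i=\mu=\sqrt{2\log(n/k^\star)}$ on $I$. The thresholds $\mu$ and $\mu-\mu^{-1/2}$ on $|y_i|$ both miss $(1/2+o_P(1))k^\star$ significant observations. The first retains $o_P(k^\star)$ null observations, and the second retains more than $k^\star$. By (3), both $h$ and $H^\star$ equal $(1/2+o_P(1))k^\star$. In particular $L=(1+o_P(1))\mu^2/2$.

All but $o_P(k^\star)$ significant observations exceed $\mu-\sqrt\mu$, so their transformed values are at least $(1-o_P(1))L$. By (9) and Lemma 3.1a), $R=o_P(hL)$. Proposition 3.1 then gives $\hat k-k^\star=o_P(h)$. Since $|H(\hat k)-2h|\le|\hat k-k^\star|$, we conclude that $H(\hat k)/H^\star\to2$ in probability.

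## 7. Appendix

*Proof of Lemma 2.1.* By Rényi's representation [9], the variables $l(E_l-E_{l+1})$, $1\le l\le N$, are i.i.d. Exp(1). Let $W$ be their centered partial sums, continued independently after $N$. Summation by parts gives, for $1\le j\le N$,
$$U_j=\sum_{l=1}^N(W_l-W_{l-1})\min(1,j/l)=\frac jNW_N+\sum_{l=j}^{N-1}\Big(\frac jl-\frac j{l+1}\Big)W_l .$$
This equals $\sqrt N\,G_n(j/N)$ and is a convex combination of the $W_l$.

For $|u|\le1/2$, $\log\mathbb Ee^{uW_1}=-u-\log(1-u)\le u^2$. So $\exp(\pm uW_i-u^2i)$ are nonnegative supermartingales, and Ville's maximal inequality gives (2). The last claim follows with $u=\frac12\sqrt{x/n}$. □

*Proof of Lemma 2.2.* Let $f$ be continuous on $[0,\kappa]$ and vanish at both ends. The function $\Lambda(f,\cdot)$ is convex and satisfies $\Lambda(f,z)\ge|z|$, so it has a minimizer.

Suppose that it has two. The minimum is then positive, so at their midpoint the maximum defining $\Lambda$ is attained at some $s<\kappa$. Since $1-b(s)>0$, one of the two minimizers gives a strictly larger modulus at $s$, a contradiction. The minimizer $Z(f)$ is therefore unique. It is odd and positively homogeneous in $f$, and it is continuous by uniqueness and the bound $|Z(f)|\le\|f\|_\infty$. In particular $Z=Z(\Delta)$ is symmetric.

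If $\max f+\min f>0$, subtracting a small positive multiple of $1-b$ strictly reduces the supremum norm, so $Z(f)>0$. By oddness, $Z(f)=0$ implies $\max f+\min f=0$.

Let $\nu=\int_0^\kappa(\kappa-2v)\,d\mathbb W(v)$. Then $\operatorname{Cov}(\mathbb W(v),\nu)=v(\kappa-v)_+$, and so
$$\operatorname{Cov}(\Delta(s),\nu)=s\int_s^\kappa\frac{\kappa-v}v\,dv .$$
Hence $\Delta=\Delta'+\nu\psi$, where $\Delta'$ is independent of $\nu$, and $\psi$ is deterministic, positive on $(0,\kappa)$ and zero at the ends.

The function $a\mapsto\max(\Delta'+a\psi)+\min(\Delta'+a\psi)$ vanishes at most once. Indeed, at a zero the maximum is attained at an interior point, so it increases strictly with $a$, while the minimum does not decrease. Conditioning on $\Delta'$ gives $\mathbb P(Z=0)=0$. Finally, $Z(\Delta'+a\psi)/a\to Z(\psi)>0$ as $a\to\infty$, so $Z$ has unbounded support. □
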